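# Wide ReLU Networks Have a Mean-Field Limit on All Smooth Data If and Only If Input Weights Dominate at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that isotropically initialized two-layer (Leaky)ReLU networks have a deterministic mean-field limit for all regular data distributions if and only if every neuron starts with $|a|\le |w|$, where $a$ is its output weight and $w$ its input weight vector. Existing well-posedness results impose this condition, and it has been regarded as technical. Every Gaussian initialization violates it, and we show that the limit then fails even for Gaussian inputs and the constant target $1$. Up to a critical time, the network converges to a radial function. Immediately afterwards, with probability bounded away from zero, a positive fraction of the neurons merges into one macroscopic unit, which can point in any direction. This happens for stochastic gradient descent however the width tends to infinity and the step size to zero. It also happens for gradient descent on the population risk with sufficiently small steps.

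## 1. Introduction

Mean-field theory is a standard description of feature learning in two-layer neural networks (NNs). It rests on a law of large numbers. Suppose that an NN with $m$ hidden neurons and output scale $1/m$ is trained by stochastic gradient descent (SGD) with step size $h$, and let $f_k$ be the function it computes after $k$ steps. For smooth activation functions,

$$f_{\lfloor t/h\rfloor}\longrightarrow \bar f_t\qquad\text{in probability as } m\to\infty,\ h\to0, \tag{1}$$

where $\bar f_t$ is deterministic and given by a Wasserstein gradient flow. In particular, a wide NN forgets its random seed and inherits the symmetries of the problem.

For the ReLU, one usually assumes a smooth input distribution, so that averaging over the data removes the kink. A singularity remains at neurons with $w=0$ and $a\neq0$. Known well-posedness results avoid it through the *cone condition* $|a|\le|w|$, which gradient flow preserves. Independent Gaussian weights violate this condition with positive probability, whatever their variances. We settle whether the condition can be removed.

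### 1.1 Contribution

We show that the cone condition cannot be weakened for isotropic initializations: it is equivalent to the validity of (1) on all regular data distributions (Theorem 8).

For Gaussian initialization, we describe the failure in detail (Theorem 6). It occurs in every dimension $d\ge2$, for a class of radial problems that includes a constant target on Gaussian inputs. We determine the time $t^*$ at which (1) stops being true. At time $t^*+\delta$, the NN can contain an additional ReLU unit with weight of order $\delta^2$ and arbitrary direction. The probability of this does not vanish in the limit. Neither atoms in the data nor gradient noise are needed.

### 1.2 Related Work

Limits of the form (1) are due to Mei et al. (2018), Chizat and Bach (2018), Rotskoff and Vanden-Eijnden (2018), and Sirignano and Spiliopoulos (2020). Mei et al. (2019) give quantitative bounds. These results need smoothness in the parameters. Recent work still assumes a regular activation (Descours and Lacour, 2026) or replaces the ReLU by a smoothed version (Liang et al., 2026).

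The closest work is by Wojtowytsch (2020). He proves existence and uniqueness of the ReLU mean-field flow for regular data under the cone condition, and identifies $w=0$ as the obstacle outside the cone. Chizat and Bach (2020) work on the set $|a|=|w|$. On the same set, Hajjar and Chizat (2022) prove that the flow preserves the orthogonal symmetries of the problem, and they describe the restriction as technical. We show that this conclusion does not carry over to trained NNs with Gaussian initialization.

Gradient flow for a finite ReLU network can be non-unique. E and Wojtowytsch (2020) give an example with one data point and a specially chosen initial value. A common remedy is to require that a neuron stays at $w=0$ once it gets there (Eberle et al., 2021; Boursier and Flammarion, 2025). Non-uniqueness alone does not contradict (1), since the algorithm might select one solution. We prove that it does not, and that neurons at $w=0$ need not stay there.

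Our proof uses several known ideas. Mei et al. (2018) reduce isotropic problems to radial dynamics. Holzmüller and Steinwart (2022) obtain a width-independent system from the fact that neurons with a common activation pattern follow a common linear recursion. We use a reduction of this kind for the pair $(a,|w|)$. Our comparison with independent reference neurons is the coupling method of Sznitman (1991). Bounding fluctuations from below by a small change of measure is related to Le Cam's contiguity and to the method of Chatterjee (2019). Randomness that survives a vanishing-noise limit is known for non-Lipschitz differential equations (Bafico and Baldi, 1982) and in turbulence (Bernard et al., 1998).

Section 2 fixes the setting and Section 3 explains the mechanism. We state the main result in Section 4 and the characterization in Section 5. Section 6 outlines the proof, and Section 7 discusses limitations. Complete proofs are in the appendix.

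## 2. Architecture, Initialization and Training

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. We write $\hat w=w/|w|$, with $\hat0=0$.

**Definition 1.** Let $\sigma(z)=\max\{z,\alpha z\}$ with fixed $\alpha\in[0,1)$, and set $\sigma'(0)=(1+\alpha)/2$. For a neuron $\theta=(a,w)\in\mathbb R\times\mathbb R^d$, define

$$\sigma_w(x)=\sigma(w\cdot x),\qquad \varphi(\theta)=a\sigma_w,\qquad G(x,\theta)=\big(\sigma(w\cdot x),\ a\sigma'(w\cdot x)x\big).$$

After $k$ steps, the NN with output bias $b_k$ computes

$$f_k=b_k+\frac1m\sum_{i=1}^m\varphi(\theta_{i,k}).$$

This is a mean-field model of the usual form, with units $\varphi(\theta_i)+b_i$ whose offsets $b_i$ coincide.

**Assumption 2 (Initialization).** We have $b_0=0$. The $\theta_{i,0}$ are independent copies of $\theta_0=(a_0,w_0)\sim\mu$, where:

- (Q1) $(\pm a_0,Ow_0)\sim\mu$ for every orthogonal matrix $O$.
- (Q2) $w_0\ne0$ almost surely, and $|\theta_0|^4$ and $|\theta_0|^{7/2}|w_0|^{-3/2}$ are integrable.

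We call $\mu$ *Gaussian* if $\mu=\mathcal N(0,s_a^2)\otimes\mathcal N(0,s_w^2I_d)$ with $s_a,s_w>0$. Since $d\ge2$, such a $\mu$ satisfies Assumption 2.

**Assumption 3 (Training).** The data distribution $P$ on $\mathbb R^d\times\mathbb R$ has finite moments of all orders. Fix a batch size $n\in\mathbb N\cup\{\infty\}$. Let $\hat{\mathbb E}_k$ be the average over $n$ fresh samples $(x,y)\sim P$, or the expectation under $P$ if $n=\infty$. The updates are

$$\theta_{i,k+1}=\theta_{i,k}+h\,\hat{\mathbb E}_k\big[(y-f_k(x))G(x,\theta_{i,k})\big],\qquad b_{k+1}=b_k+h\,\hat{\mathbb E}_k[y-f_k(x)].$$

We write $\mathbb P$ for the joint law of initialization and samples, and $\|\cdot\|$ for the $L^2$ norm under the input distribution.

**Definition 4.** We call $P$ *regular* if there is a constant $C$ such that, for all unit vectors $\omega,\omega'$,

$$\mathbb E\big[(1+|x|+|y|)\,|x|\,|\sigma'(\omega\cdot x)-\sigma'(\omega'\cdot x)|\big]\le C|\omega-\omega'|.$$

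This is a weighted form of the smoothness condition of Wojtowytsch (2020). It holds for standard Gaussian inputs whenever $\mathbb E[|y|\mid x]$ grows at most polynomially. Indeed, the two derivatives differ only when $\hat x$ lies in a wedge of probability $O(|\omega-\omega'|)$, and $\hat x$ is independent of $|x|$.

**Assumption 5 (Radial data).**

- (P1) $(Ox,y)\sim P$ for every orthogonal $O$. Moreover, $x\ne0$ almost surely and $\operatorname{Var}|x|>0$.
- (P2) $\mathbb E[y\,|x|]>0\ge\operatorname{Cov}(y,|x|)$.

The simplest example is $x\sim\mathcal N(0,I_d)$ and $y=1$. The target can also be any bounded, positive, non-increasing function of $|x|$, with or without independent centered noise.

Under (P1) and for $n<\infty$, the value of $\sigma'(0)$ is almost surely irrelevant. Hyperplanes are null sets, and the increments of $w_{i,k}$ have no atom except at zero.

## 3. How the Symmetry Breaks

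This section is informal. Let $x$ be Gaussian and $y=1$, and pretend that the NN is exactly radial. Every neuron then follows

$$\dot a=p(t)|w|,\qquad \dot w=p(t)\,a\hat w,$$

where $p(t)$ is proportional to $\mathbb E[(y-f(x))|x|]$. Directions stay fixed, and all pairs $(a,|w|)$ solve the same linear equation.

Initially the NN is below the target, so $p>0$. A neuron with $a<-|w|$ shrinks, and it can reach $w=0$ in finite time while $a$ is still negative. We call such a neuron *collapsed*. As long as $p>0$, the origin attracts it from all sides, and it forgets its initial direction.

Meanwhile the output bias takes over the task of fitting the constant. The hidden layer has to give back what it has learned, so $p$ changes sign at some time $t^*$. The origin then repels in all directions at once. All collapsed neurons leave at that moment, in directions decided by microscopic perturbations.

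These perturbations come from the mini-batches and from the finite-width error in the residual. Both are shared by all neurons, so averaging over the neurons does not remove their effect.

## 4. Main Result

We call a sequence of pairs $(m,h)$ *admissible* if $m\to\infty$ and $h\to0$. If $n=\infty$, we also require $h\le m^{-3/2}$. For finite batches, no relation between $m$ and $h$ is imposed.

**Theorem 6.** Let $\mu$ be Gaussian, and let Assumptions 3 and 5 hold. There are $t^*,M>0$ and deterministic radial functions $f^{\rm rad}_t$ such that the following holds along every admissible sequence.

(i) For $t\le t^*$,
$$\|f_{\lfloor t/h\rfloor}-f^{\rm rad}_t\|=O_{\mathbb P}(m^{-1/2}+h^{1/2}).$$

(ii) For every $\iota>0$, there are $\delta_0,\pi_0>0$ such that for every unit vector $e$ and every $t=t^*+\delta$ with $0<\delta\le\delta_0$,
$$\liminf\ \mathbb P\Big(\big\|f_{\lfloor t/h\rfloor}-\big(f^{\rm rad}_t-M\delta^2\sigma_e\big)\big\|\le\iota\delta^2\Big)\ge\pi_0 .$$

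The proof is completed at the end of Appendix E. The theorem excludes every deterministic description, including those that depend on $m$ and $h$.

**Corollary 7.** In the setting of Theorem 6, there are $c,\delta_0>0$ with the following property. Let $t=t^*+\delta$ with $0<\delta\le\delta_0$. Then all deterministic functions $g_{m,h}$ satisfy

$$\liminf\ \mathbb P\big(\|f_{\lfloor t/h\rfloor}-g_{m,h}\|\ge c\delta^2\big)\ge c.$$

Moreover, along no subsequence does the empirical measure of the neurons at time $t$ converge in probability to a deterministic probability measure. That is, propagation of chaos fails.

**Proof.** The odd part of $\sigma_e$ is $\frac{1+\alpha}2\,e\cdot x$. Let $c_1>0$ be its norm, and apply (ii) to $e$ and $-e$ with $\iota=Mc_1/2$. The odd parts of the NN on the two resulting events are at distance at least $Mc_1\delta^2$. This proves the first claim.

Suppose that the empirical measure converged. Lemma D.1 gives $|\theta_{i,k}|\le C_0|\theta_{i,0}|$ for all $i$ with probability tending to one. By uniform integrability, $\frac1m\sum_ia_{i,k}w_{i,k}$ would converge to a constant. This vector determines the odd part of $f_k$, a contradiction. ∎

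## 5. Necessity and Sufficiency of the Cone Condition

Any positive mass outside the cone suffices to break the limit.

**Theorem 8.** Let Assumptions 2 and 3 hold with $n<\infty$. The following are equivalent.

(a) $|a_0|\le|w_0|$ almost surely.

(b) For every regular $P$, there are deterministic functions $\bar f_t$ such that $\|f_{\lfloor t/h\rfloor}-\bar f_t\|=O_{\mathbb P}(m^{-1/2}+h^{1/2})$ for all $t\ge0$, along every admissible sequence.

(c) For standard Gaussian inputs, every constant target, and $h=1/m$, the function $f_{\lfloor t/h\rfloor}$ converges in probability to a deterministic element of $L^2$ for all $t\ge0$.

The proof is in Appendix F. The implication from (a) to (b) combines the Lipschitz estimate of Wojtowytsch (2020) with a standard coupling. The necessity of (a) is the new part.

## 6. Proof Idea

Put $u=t-t^*$. Near $t^*$, a collapsed neuron is subject to a radial force of order $u$, which moves it by about $u^2$ over a time span $u$. Over the same span, gradient noise moves it by $\sqrt{hu}$, and the finite-width error moves it by $m^{-1/2}u$. Its direction is therefore decided in a window of length

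$$\varepsilon=\max\{h^{1/3},m^{-1/2}\}.$$

We avoid analyzing the critical dynamics in this window. Instead, we construct another law $\mathbb Q$ under which all collapsed neurons feel an additional force of order $K\varepsilon$ in direction $e$, where $K$ is a large constant. If gradient noise dominates, we tilt the samples drawn near $t^*$. Otherwise, we tilt the initialization in a way that stays invisible in the mean output until shortly before $t^*$. In both cases, $d\mathbb Q/d\mathbb P$ has a bounded second moment. An event that is likely under $\mathbb Q$ thus has non-vanishing probability under $\mathbb P$.

It remains to show that the added force wins. We first bound all other forces by $C(\varepsilon+u_+^2)$, with $C$ independent of $K$. We then follow one collapsed neuron through three phases: it is confined near the origin, it is pushed onto the ray through $e$, and it grows without turning.

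## 7. Conclusion

Smoothness of the data does not make up for the missing smoothness of the ReLU. For isotropic initializations, the cone condition is exactly what guarantees a deterministic mean-field limit.

Our negative results concern rotation-invariant data and NNs with an output bias but no hidden biases. They give a positive probability of symmetry breaking on an interval after $t^*$. We do not identify the full limit law or its long-time behavior. We also leave open whether a deterministic limit exists for generic data without symmetries, or in the presence of hidden biases.

## Appendix A. Notation and Elementary Inequalities

Let $t_k=kh$, and let $\mathcal F_k$ be generated by the initialization and the batches $0,\dots,k-1$. For a neuron, write

$$N=|\theta_0|,\qquad \zeta=|w_0|/N\in(0,1],\qquad \omega=\hat w_0.$$

We add an index $i$ when needed. All times lie in a fixed interval $[0,T]$. Constants $c,C>0$ and constants in $O(\cdot)$ depend only on $d,\alpha,\mu,P,T$, unless a subscript indicates otherwise. Statements hold for all sufficiently late members of the sequence $(m,h)$. How late may depend on the parameters $K,\delta,\eta$ introduced below.

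Let $w\ne0$, $v\in\mathbb R^d$ and $\Pi_w=I_d-\hat w\hat w^\top$. Then

$$|\widehat{w+v}-\hat w|\le\frac{2|v|}{|w|},\qquad |w+v|\le|w|+\hat w\cdot v+\frac{|v|^2}{2|w|}, \tag{2}$$

$$\Big|\widehat{w+v}-\hat w-\frac{\Pi_wv}{|w|}\Big|\le C\frac{|v|^2}{|w|^2}. \tag{3}$$

Inequality (3) is Taylor's formula if $|v|\le|w|/2$, and the triangle inequality otherwise. For positive monotone weights $\ell_k$ on an interval of indices, summation by parts gives

$$\Big|\sum_k\ell_kZ_k\Big|\le\max_k\ell_k\cdot\max_{j\le j'}\Big|\sum_{k=j}^{j'}Z_k\Big|. \tag{4}$$

We also use $|G(x,\theta)|\le|x||\theta|$ and $\|\varphi(\theta)-\varphi(\theta')\|\le C(|\theta|+|\theta'|)|\theta-\theta'|$.

## Appendix B. Reference Dynamics

We treat two settings. In the *radial setting*, $P$ satisfies Assumption 5. In the *cone setting*, $P$ is regular and $|a_0|\le|w_0|$ almost surely. In both, we construct $t^*\in(0,\infty]$, a bias $\bar b(t)$ starting at $0$, and paths $\bar\theta(t)=(\bar a(t),\bar w(t))$ starting at $\theta_0$. With

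$$\bar f_t=\bar b(t)+\mathbb E\varphi(\bar\theta(t)),\qquad r_t=y-\bar f_t(x),\qquad F_t(\theta)=\mathbb E[r_tG(x,\theta)],$$

they satisfy

$$\dot{\bar b}=\mathbb Er_t,\qquad \dot{\bar\theta}=\mathbb 1\{t<t^*\}F_t(\bar\theta),\qquad|\bar\theta(t)|\le CN. \tag{5}$$

Thus the reference neurons are frozen after $t^*$. We write $u_k=t_k-t^*$.

### B.1 The Radial Setting

By (P1), $\hat x$ is uniform on the sphere and independent of $(|x|,y)$. By (Q1), $\omega$ is uniform and independent of $(a_0,|w_0|)$. Let $\kappa=\mathbb E\sigma(\hat x_1)>0$.

Define $z=\operatorname{artanh}(|w_0|/|a_0|)$ if $a_0<-|w_0|$, and $z=\infty$ otherwise. For $s\ge0$ and $s'=\min\{s,z\}$, put

$$A(s)=a_0\cosh s'+|w_0|\sinh s',\qquad R(s)=|w_0|\cosh s'+a_0\sinh s'.$$

Then $R(s)>0$ if and only if $s<z$. If $z<\infty$, then with $a_*=(a_0^2-|w_0|^2)^{1/2}$,

$$A(s)=-a_*\cosh\big((z-s)_+\big),\qquad R(s)=a_*\sinh\big((z-s)_+\big). \tag{6}$$

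The function $B(s)=\mathbb E[A(s)R(s)]$ vanishes at $0$ by (Q1). It is locally Lipschitz, with $B'(s)=\mathbb E[(A^2+R^2)\mathbb 1\{s<z\}]>0$ almost everywhere.

Set $\bar\theta(t)=(A(s(t)),R(s(t))\omega)$, so that $\bar f_t(x)=\bar b(t)+\kappa B(s(t))|x|$. We determine $s$ and $\bar b$ from

$$\dot s=p_+,\qquad\dot{\bar b}=q,\qquad s(0)=\bar b(0)=0,\qquad\text{where } p=\kappa\,\mathbb E[r_t|x|],\quad q=\mathbb Er_t. \tag{7}$$

Rotation invariance gives, also for $w=0$,

$$F_t(\theta)=p(t)V(\theta),\qquad V(\theta)=(|w|,a\hat w). \tag{8}$$

**Lemma B.1.** System (7) has a unique global solution. There are $t^*,\lambda\in(0,\infty)$ such that $p>0$ on $[0,t^*)$ and

$$s(t^*+u)=s^*:=s(t^*),\qquad p(t^*+u)=-\lambda(1-\exp(-u))\qquad(u\ge0).$$

With $T=t^*+1$, the relations (5) hold on $[0,T]$. On this interval, $s(t)\ge ct$ and $c|t-t^*|\le|p(t)|\le C|t-t^*|$.

**Proof.** The right-hand side of (7) is locally Lipschitz, and $\frac{d}{dt}\frac12\mathbb Er_t^2=-q^2-B'p_+^2\le0$. Hence $p$ and $q$ stay bounded, and the solution is global. By (P2), $p(0)>0$ and

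$$q\,\mathbb E|x|=p/\kappa-\operatorname{Cov}(r_t,|x|)\ge p/\kappa+\kappa B(s)\operatorname{Var}|x|.$$

If $p$ stayed positive, $q$ would be bounded away from zero for $t\ge1$. Then $\bar b\to\infty$, and $p\le\kappa(\mathbb E[y|x|]-\bar b\,\mathbb E|x|)$ would become negative. So $p$ has a first zero $t^*$, and the display shows $q(t^*)>0$.

We have $\dot p=-\kappa q\,\mathbb E|x|-\kappa^2B'p_+\mathbb E|x|^2$. This is bounded, and it tends to $-\lambda:=-\kappa q(t^*)\mathbb E|x|$ as $t\to t^*$. After $t^*$, the functions $s=s^*$ and $q(t^*+u)=q(t^*)\exp(-u)$ give the solution. The claims on $p$ follow. Since $s$ is non-decreasing with $\dot s(0)>0$, we get $s(t)\ge ct$. Finally, (5) follows from (8). ∎

### B.2 The Cone Setting

**Lemma B.2.** In the cone setting, (5) has a solution with $t^*=\infty$ on every interval $[0,T]$, and this solution stays in the cone. For all $\theta$ and all $\theta'$ in the cone, $|F_t(\theta)-F_t(\theta')|\le C|\theta-\theta'|$.

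**Proof.** Let $f$ have at most linear growth, and put $\Phi(w)=\mathbb E[(y-f(x))\sigma'(w\cdot x)x]$. This function is bounded and $0$-homogeneous. By regularity, it is Lipschitz on the sphere. The associated field is $F(\theta)=(w\cdot\Phi(w),a\Phi(w))$. By (2) and $|\theta'|\le\sqrt2|w'|$,

$$|F(\theta)-F(\theta')|\le C_f|\theta-\theta'|+|\theta'|\,|\Phi(w)-\Phi(w')|\le C_f|\theta-\theta'|,$$

where $C_f$ depends on $f$ only through $\sup_x|f(x)|/(1+|x|)$.

Clip $a$ to $[-|w|,|w|]$ inside $F$. Then (5) becomes a locally Lipschitz equation for $(\bar b,\ \theta_0\mapsto\bar\theta)$ in the norm $|\bar b|+\sup|\bar\theta|/|\theta_0|$, so it has a local solution. This solution satisfies $\frac d{dt}(\bar a^2-|\bar w|^2)\le C_f(\bar a^2-|\bar w|^2)_+$. It therefore stays in the cone, where the clipping has no effect. Moreover,

$$\tfrac d{dt}\big(2\bar b^2+\mathbb E|\bar\theta|^2\big)=4\,\mathbb E[(y-\bar f_t)\bar f_t]\le\mathbb Ey^2.$$

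This bounds $C_f$ on $[0,T]$. Gronwall's inequality gives $|\bar\theta|\le CN$, so the solution extends to $[0,T]$. ∎

### B.3 Stability

Write $\bar\theta_k=\bar\theta(t_k)$, and let $\chi_k=\bar\theta_{k+1}-\bar\theta_k-h\mathbb 1\{u_k<0\}F_{t_k}(\bar\theta_k)$ be the Euler error.

**Lemma B.3.** In both settings, there are numbers $\Lambda_k\ge1$, depending on $\theta_0$, such that for all $v\in\mathbb R^{d+1}$,

$$|v|^2+2h\mathbb 1\{u_k<0\}\,v\cdot\big(F_{t_k}(\bar\theta_k+v)-F_{t_k}(\bar\theta_k)\big)\le\Lambda_k^2|v|^2.$$

The products $\Lambda_{j,k}=\prod_{j<l<k}\Lambda_l$ satisfy

$$\Lambda_{j,k}\le C(\zeta+t_{j+1})^{-2},\qquad\sum_{j<k}\Lambda_{j,k}|\chi_j|\le CNh/\zeta.$$

**Proof.** The velocity $\dot{\bar\theta}$ is $CN$-Lipschitz in time, apart from one jump when a neuron collapses. So $|\chi_k|\le CNh^2$, except in at most one step, where $|\chi_k|\le CNh$. In the cone setting, we can thus take $\Lambda_k=1+Ch$.

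In the radial setting, let $\theta=(a,w)=\bar\theta+v$. Then

$$v\cdot(V(\theta)-V(\bar\theta))\le|v|^2+\bar a\,(\hat w-\hat{\bar w})\cdot(w-\bar w).$$

If $\bar a\le0$, the last term is non-positive, because $\hat w$ is a subgradient of the norm. If $\bar a>0$, then $\bar w\neq0$, and the term is at most $2\bar a|v|^2/|\bar w|$ by (2). We can therefore take $\Lambda_k=(1+Ch)(1+hg_k)^2$, where $g_k=p(t_k)_+\bar a_k/|\bar w_k|$ if $\bar a_k>0$, and $g_k=0$ otherwise.

If $a_0\le0$, then $A\le R$. Hence $g_k\le C$ and $\Lambda_{j,k}\le C$, and both claims follow.

If $a_0>0$, the neuron never collapses, and $|\bar w_k|\ge|w_0|+a_0s(t_k)\ge cN(\zeta+t_k)$. From $|\bar w_{k+1}|=(1+hg_k)|\bar w_k|+O(Nh^2)$, we get

$$1+hg_k\le(1+Ch)\,|\bar w_{k+1}|/|\bar w_k|.$$

The product telescopes to $\Lambda_{j,k}\le C|\bar w_k|^2/|\bar w_{j+1}|^2\le C(\zeta+t_{j+1})^{-2}$. The last claim follows from $h\sum_j(\zeta+t_{j+1})^{-2}\le1/\zeta$. ∎

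## Appendix C. Change of Measure

We prove Theorem 6 under the following more general assumption.

**Assumption C.1.** We are in the radial setting, $\mu(z<s^*)>0$ and $\mu(z=s^*)=0$. Moreover, $m\to\infty$, $h\to0$, and each pair $(m,h)$ falls under one of two cases:

1. $h^{1/3}>m^{-1/2}$ and $n<\infty$.
2. $h^{1/3}\le m^{-1/2}$ and $\mu$ is Gaussian.

For Gaussian $\mu$, the variable $z$ has a positive density on $(0,\infty)$. So Assumption C.1 holds in the setting of Theorem 6.

Fix a unit vector $e$ and a number $K\ge\max\{1,2/t^*\}$. Let

$$\varepsilon=\max\{h^{1/3},m^{-1/2}\},\qquad\gamma=K\varepsilon,\qquad J\theta=(e\cdot w,\ ae).$$

**Proposition C.2.** Under Assumption C.1, there are a law $\mathbb Q$ and deterministic numbers $\Gamma_k$ with the following properties.

(a) Under $\mathbb Q$, all samples and initial neurons are independent, and the neurons are identically distributed. Their density with respect to $\mu$ tends to $1$ uniformly. The laws of $(a_0,|w_0|)$ and of $(|x|,y)$ are unchanged.

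(b) Every event $\mathcal B$ satisfies $\mathbb Q(\mathcal B)^2\le C_{K,n}\mathbb P(\mathcal B)$.

(c) We have $0\le\Gamma_k\le C\gamma$. Moreover, $\Gamma_k=0$ if $u_k\le-1/K$, and $\Gamma_k\ge c\gamma$ if $|u_k|\le\gamma$.

(d) With $\Delta_k=\|f_k-\bar b(t_k)-\mathbb E_{\mathbb Q}\varphi(\bar\theta_k)\|$,

$$\mathbb E_{\mathbb Q}[\theta_{i,k+1}-\theta_{i,k}\mid\mathcal F_k]=h\big(F_{t_k}(\theta_{i,k})-\Gamma_kJ\theta_{i,k}+O(|\theta_{i,k}|\Delta_k)\big),$$
$$\mathbb E_{\mathbb Q}[b_{k+1}-b_k\mid\mathcal F_k]=h\big(\mathbb Er_{t_k}+O(\Delta_k)\big).$$

**Proof.** Let $\nu=(1+\alpha)/(2d)$. We have $\sigma'(w\cdot x)+\sigma'(-w\cdot x)=1+\alpha$ everywhere. Symmetrizing $\hat x$ and $\omega$ therefore gives, for every polynomially bounded function $Z$ of $(|x|,y)$,

$$\mathbb E[Z\,(e\cdot\hat x)\,G(x,\theta)]=\nu\,\mathbb E[Z|x|]\,J\theta,\qquad\mathbb E_\omega[(e\cdot\omega)\sigma(\omega\cdot x)]=\nu\,e\cdot x. \tag{9}$$

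By Cauchy–Schwarz, (b) follows from a bound on $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2$.

*Case 1: tilting the samples.* In the steps with $|u_k|\le\gamma$, draw each sample with density $1-\gamma\operatorname{sgn}(r_{t_k})\,e\cdot\hat x$ with respect to $P$. Leave everything else unchanged. Property (a) holds because $\mathbb E\hat x=0$. There are at most $3K\varepsilon^{-2}$ tilted steps, so

$$\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le(1+\gamma^2)^{3nK\varepsilon^{-2}}\le\exp(3nK^3).$$

Write $y-f_k=r_{t_k}+(\bar f_{t_k}-f_k)$. Applying (9) to the first term and Cauchy–Schwarz to the second gives (d), with

$$\Gamma_k=\gamma\nu\,\mathbb E[|r_{t_k}||x|]\,\mathbb 1\{|u_k|\le\gamma\}.$$

Since $\mathbb Er_{t^*}>0$, the expectation in this formula is bounded away from zero near $t^*$. This proves (c).

*Case 2: tilting the initialization.* Consider the intervals

$$Z_0=(s(t^*-1/K),s^*),\qquad Z_1=(s^*,s^*+1),\qquad Z_2=(s^*+1,s^*+2).$$

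The functions $\psi_j(s)=\mathbb E[a_*^2\sinh(2(s-z))\mathbb 1\{z\in Z_j\}]$ lie in the two-dimensional span of $\exp(\pm2s)$. Each is strictly increasing and has its zero in $Z_j$. Hence $\psi_1$ and $\psi_2$ are linearly independent, and $\psi_0=\beta_1\psi_1+\beta_2\psi_2$ for some $\beta_1,\beta_2$.

Let $\phi=-\mathbb 1_{Z_0}+\beta_1\mathbb 1_{Z_1}+\beta_2\mathbb 1_{Z_2}$. For $z<\infty$, (6) gives

$$A(s)R(s)=\tfrac12a_*^2\big[\sinh(2(s-z))-\sinh(2(s-z)_+)\big].$$

For $s\le s^*$, it follows that

$$\psi(s):=\mathbb E[\phi(z)A(s)R(s)]=\tfrac12\,\mathbb E\big[a_*^2\sinh(2(s-z)_+)\mathbb 1\{z\in Z_0\}\big].$$

This function is continuous and non-decreasing. It vanishes for $s\le s(t^*-1/K)$ and is positive at $s^*$. Rescale $\phi$ so that $\psi(s^*)=1$.

Now draw each initial neuron with density $1+\gamma\,\phi(z)\,e\cdot\omega$ with respect to $\mu$, and leave the samples unchanged. Then (a) holds, and

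$$\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le(1+\gamma^2\sup\phi^2)^m\le\exp(K^2\sup\phi^2).$$

By the second identity in (9),

$$\bar b(t)+\mathbb E_{\mathbb Q}\varphi(\bar\theta(t))=\bar f_t+\gamma\nu\,\psi(s(t))\,e\cdot x.$$

The first identity, with $Z=|x|$, now gives (d) with $\Gamma_k=\gamma\nu^2\,\mathbb E|x|^2\,\psi(s(t_k))$. Property (c) follows from the properties of $\psi$, since $\gamma\to0$ for fixed $K$. ∎

## Appendix D. Training Dynamics

In this section, $\mathbb Q$ is either the law from Proposition C.2, or $\mathbb Q=\mathbb P$ and $\Gamma_k=0$. For the latter choice, properties (a) and (d) hold in both the radial and the cone setting.

Let $I_k$ be the indicator of the $\mathcal F_k$-measurable event

$$\frac1m\sum_iN_i^2\zeta_i^{-3/2}\le C_0,\qquad|b_j|\le C_0,\qquad|\theta_{i,j}|\le C_0N_i\quad\text{for all }i\text{ and all }j\le k.$$

If $I_k=1$, then $|f_k(x)|\le C(1+|x|)$. The increments of $\theta_{i,k}$ and $b_k$ then have conditional second moments at most $CN_i^2h^2$ and $Ch^2$.

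**Lemma D.1.** There is a constant $C_0$, independent of $K$, such that $\mathbb Q(I_{\lfloor T/h\rfloor}=1)\to1$.

**Proof.** Put $X_k=\hat{\mathbb E}_k(1+|x|+|y|)^4$ and $S_k=2b_k^2+\frac1m\sum_i|\theta_{i,k}|^2$. By (a), (Q2) and the law of large numbers, the three quantities $h\sum_kX_k$, $S_0$ and $\frac1m\sum_iN_i^2\zeta_i^{-3/2}$ are at most a constant $C_1$ with probability tending to one.

We have $\theta\cdot G(x,\theta)=2a\sigma(w\cdot x)$ and $|f_k(x)|\le(1+S_k)(1+|x|)$. Therefore

$$S_{k+1}-S_k\le4h\,\hat{\mathbb E}_k[(y-f_k)f_k]+Ch^2(1+S_k)^3X_k\le hX_k\big(1+Ch(1+S_k)^3\big).$$

For small $h$, induction gives $S_k\le3C_1$. The claim follows from $|\theta_{i,k+1}|\le(1+h(1+S_k)X_k)|\theta_{i,k}|$. ∎

**Proposition D.2.** Let $v_{i,k}=\theta_{i,k}-\bar\theta_{i,k}$ and

$$\Xi_k=m^{-1/2}+h^{1/2}+(u_k)_+^2+h\sum_{j<k}\Gamma_j.$$

Then

$$\mathbb E_{\mathbb Q}[I_k\Delta_k^2]+\mathbb E_{\mathbb Q}\big[I_k\zeta_i^3N_i^{-2}|v_{i,k}|^2\big]\le C\,\Xi_k^2,$$
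$$\mathbb E_{\mathbb Q}\big[I_k|b_k-\bar b(t_k)|\big]\le C\Big(h^{1/2}+h\sum_{j<k}\Xi_j\Big).$$

For the law of Proposition C.2, we have $\Xi_k\le C(\varepsilon+(u_k)_+^2)$.

**Proof.** Condition on an initialization with $I_0=1$. Define

$$D_{i,k}^2=\mathbb E_{\mathbb Q}[I_k|v_{i,k}|^2\mid\mathcal F_0],\qquad U_k^2=\mathbb E_{\mathbb Q}[I_k\Delta_k^2\mid\mathcal F_0].$$

(1) *One neuron.* We omit the index $i$. If $u_k\ge0$ and $I_k=1$, then $|F_{t_k}(\theta_k)|\le CNu_k$. Expand $|v_{k+1}|^2$ and use (d), Lemma B.3, Cauchy–Schwarz and $I_{k+1}\le I_k$. This gives

$$D_{k+1}^2\le(\Lambda_kD_k+\pi_k)^2+CN^2h^2,\qquad\pi_k=CNh\big(U_k+\Gamma_k+(u_k)_+\big)+|\chi_k|.$$

Since $D_0=0$, induction with the triangle inequality in $\mathbb R^2$ yields

$$D_k\le\sum_{j<k}\Lambda_{j,k}\pi_j+CNh\Big(\sum_{j<k}\Lambda_{j,k}^2\Big)^{1/2}.$$

By Lemma B.3 and $h\sum_j(\zeta+t_{j+1})^{-4}\le\zeta^{-3}$,

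$$D_k\le CN\Big[h^{1/2}\zeta^{-3/2}+h\sum_{j<k}\frac{U_j+\Gamma_j+(u_j)_+}{(\zeta+t_{j+1})^2}\Big]. \tag{10}$$

The same recursion with $\Lambda_k=1$ bounds the conditional $L^2$ norm of $I_k(b_k-\bar b(t_k))$ by $C(h^{1/2}+h\sum_{j<k}U_j)$.

(2) *Sampling error.* Let $\mathcal E$ be the supremum over $t\le T$ of

$$\Big\|\frac1m\sum_i\varphi(\bar\theta_i(t))-\mathbb E_{\mathbb Q}\varphi(\bar\theta(t))\Big\|.$$

It is at most the norm at $t=0$ plus the time integral of the norm of the derivative. The value at zero and each derivative are averages of independent centered elements of $L^2$, with second moments at most $C\,\mathbb EN^4$. Hence $\mathbb E_{\mathbb Q}\mathcal E^2\le C/m$.

(3) *Closing the estimate.* If $I_k=1$, then

$$\Delta_k\le\mathcal E+|b_k-\bar b(t_k)|+\frac Cm\sum_iN_i|v_{i,k}|.$$

With $W_j=1+\frac1m\sum_iN_i^2(\zeta_i+t_{j+1})^{-2}$, step (1) gives

$$U_k\le\mathcal E+Ch^{1/2}+Ch\sum_{j<k}W_j\big(U_j+\Gamma_j+(u_j)_+\big).$$

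Since $I_0=1$, we have $h\sum_jW_j\le C$. If $\Gamma_j+(u_j)_+\ne0$, then $t_j\ge t^*/2$, and so $W_j\le C$. The discrete Gronwall inequality now gives $U_k\le C(\mathcal E+\Xi_k)$. Inserting this into step (1) and averaging over the initialization proves the stated moment bounds.

Finally, (c) gives $h\sum_{j<k}\Gamma_j\le C\gamma(1/K+h+(u_k)_+)$. This is at most $C(\varepsilon+(u_k)_+^2)$ once $K^2\varepsilon\le1$. ∎

## Appendix E. Alignment of the Collapsed Neurons

Let Assumption C.1 hold, let $\mathbb Q$ be the law from Proposition C.2, and let $\delta\in(0,1]$. We take limits in the following order: first the upper limit along $(m,h)$, and then $K\to\infty$ and $\delta\to0$ jointly. A number is *negligible* if it tends to zero in this sense. A random variable is $o(1)$ if, for every $\beta>0$, the $\mathbb Q$-probability that its modulus exceeds $\beta$ is negligible.

We follow the first neuron and omit its index. Let

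$$k_2=\lceil t^*/h\rceil,\qquad k_3=\lfloor(t^*+\delta)/h\rfloor,\qquad p_k=p(t_k),\qquad dw_k=w_{k+1}-w_k.$$

For $0<\eta<\min\{1,t^*\}$, put $k_0=\lceil(t^*-\eta)/h\rceil$ and

$$\mathcal A_\eta=\{z\le s(t^*-\eta),\ a_*\ge\eta,\ \zeta\ge\eta,\ N\le1/\eta\}.$$

On $\mathcal A_\eta$, we have $\bar\theta_k=(-a_*,0)$ for $k\ge k_0$. For these $k$, define $\xi_k$ by

$$dw_k=a_*h\,(-p_k\hat w_k+\Gamma_ke)+\xi_k. \tag{11}$$

**Lemma E.1.** Fix $\eta$. Let $u^\circ\le0$ be deterministic, and put $\ell_k=K\varepsilon^2+(u_k-u^\circ)^2$. Let $H_k$ be $\mathcal F_k$-measurable linear maps of norm at most $C_\eta/\ell_k$. Then, on $\mathcal A_\eta$,

$$\max_{k_0\le j\le j'<k_3}\Big|\sum_{k=j}^{j'}H_k\xi_k\Big|=o(1),\qquad\sum_{k=k_0}^{k_3-1}\frac{|dw_k|^2}{\ell_k^2}=o(1).$$

**Proof.** By Lemma D.1, we may multiply the $k$-th terms by $I_k\mathbb 1_{\mathcal A_\eta}$. The conditional second moments of $\xi_k$ and $dw_k$ are then at most $C_\eta h^2$. By (8) and Proposition C.2(d), the conditional mean of $\xi_k$ has norm at most $C_\eta h(\Delta_k+|v_k|)$. By Proposition D.2, the expectation of this bound is at most $C_\eta h(\varepsilon+(u_k)_+^2)$.

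The sequence $1/\ell_k$ is unimodal. Comparing with an integral and using $h\le\varepsilon^3$, we get

$$h\sum_k\ell_k^{-1}\le\frac C{\sqrt K\varepsilon},\qquad h^2\sum_k\ell_k^{-2}\le\frac{Ch}{K^{3/2}\varepsilon^3}\le CK^{-3/2}.$$

The second bound proves the second claim. Since $(u_k)_+^2\le\ell_k$, the conditional means contribute at most $C_\eta(K^{-1/2}+\delta)$ to the expected maximum in the first claim. By Doob's inequality, the martingale part contributes at most $C_\eta K^{-3/4}$. ∎

**Proposition E.2.** On the event $\{z<s^*\}$, we have $\max_{k_2\le k\le k_3}|\hat w_k-e|=o(1)$.

**Proof.** As $\eta\to0$, the events $\mathcal A_\eta$ increase to $\{z<s^*\}$. Their probabilities do not depend on $m,h,K$. So we may fix $\eta$ and work on $\mathcal A_\eta$. We discard events of negligible probability without further mention.

By Lemma B.1 and Proposition C.2(c), there are constants $0<l<1<L$, independent of $K$, such that

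$$p_k-\Gamma_k\ge c|u_k|\ \text{ if } u_k\le-L\gamma,\qquad\Gamma_k-p_k\ge c\gamma\ \text{ if } -l\gamma\le u_k\le0. \tag{12}$$

Let $k_1$ be the last index with $u_k\le-L\gamma$.

(1) *Confinement for $k_0\le k\le k_1$.* Take $u^\circ=u_{k_1}$, so that $\ell_k$ decreases on this range. Let $\beta>0$ be a small constant depending on $\eta$. By Proposition D.2, $w_{k_0}\to0$ in probability, whereas $\ell_{k_0}\to\eta^2$. So there is a last index $j\in[k_0,k_1]$ with $|w_j|\le\beta\ell_j$.

Suppose that $j<k_1$. For $j<k<k_1$, relations (2), (11) and (12) give

$$|w_{k+1}|\le|w_k|-c\eta h^2(k_1-k)+\hat w_k\cdot\xi_k+\frac{|dw_k|^2}{2\beta\ell_k}.$$

Sum over these $k$, and apply (4) and Lemma E.1 with $H_k=\hat w_k^\top/\ell_k$. The last two terms contribute $o(1)\ell_j$, and also $|dw_j|=o(1)\ell_j$. Moreover,

$$h^2\sum_{j<k<k_1}(k_1-k)\ge\frac{h^2((k_1-j)^2-1)}4=\frac{\ell_j-K\varepsilon^2-h^2}4.$$

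Hence

$$|w_{k_1}|\le(\beta+o(1))\ell_j-\frac{c\eta}4(\ell_j-K\varepsilon^2-h^2).$$

With $\beta=c\eta/8$, we conclude that

$$|w_{k_1}|\le CK\varepsilon^2=C\gamma^2/K=o(1)\gamma^2.$$

This bound also holds if $j=k_1$.

(2) *Alignment for $k_1\le k\le k_2$.* From now on, take $u^\circ=0$. This phase lasts for a time of at most $C\gamma$. During it, $\ell_k\le C\gamma^2$ and $|p_k|+\Gamma_k\le C\gamma$. By Lemma E.1, all sums of $\xi_k$ over subintervals of this phase are $o(1)\gamma^2$, and $\sum|dw_k|^2=o(1)\gamma^4$. In particular, $|w_k|\le C_\eta\gamma^2$ throughout.

Let $w^\perp=w-(e\cdot w)_+e$, so that $|w^\perp|$ is the distance from $w$ to the ray $[0,\infty)e$. We have $w^\perp\cdot\hat w\ge0$ and $w^\perp\cdot e\le0$. Since $p_k>0$ for $k<k_2$, equation (11) gives

$$|w_{k+1}^\perp|^2\le|w_k^\perp+dw_k|^2\le|w_k^\perp|^2+2w_k^\perp\cdot\xi_k+|dw_k|^2.$$

Apply Lemma E.1 with

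$$H_k=\gamma^{-4}(w_k^\perp)^\top\,\mathbb 1\{k_1\le k<k_2,\ |w_k|\le C_\eta\gamma^2\}.$$

Together with step (1), this yields $\max_{k_1\le k\le k_2}|w_k^\perp|=o(1)\gamma^2$. In particular, $e\cdot w_k\ge-o(1)\gamma^2$ on this range.

There are at least $l\gamma/(2h)$ steps with $-l\gamma\le u_k<0$. By (12), the first term in (11) increases $e\cdot w_k$ by at least $c\eta h\gamma$ in each of them. Therefore

$$e\cdot w_{k_2}\ge c\eta\gamma^2,\qquad e\cdot\hat w_{k_2}\ge1-o(1). \tag{13}$$

(3) *Growth for $k_2\le k\le k_3$.* Here $\ell_k$ increases and $-p_k\ge cu_k\ge0$. For a small constant $\beta>0$ depending on $\eta$, we show by induction that

$$e\cdot w_k\ge\beta\ell_k,\qquad e\cdot\hat w_k\ge\tfrac12. \tag{14}$$

All $o(1)$ terms below are uniform in $k$, because they are bounded by the quantities in Lemma E.1.

Assume (14) for all indices in $[k_2,k)$. By (11) and (13),

$$e\cdot w_k\ge c\eta\gamma^2+c\eta h\sum_{j=k_2}^{k-1}u_j-\Big|\sum_{j=k_2}^{k-1}e\cdot\xi_j\Big|.$$

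We have $h\sum_{j=k_2}^{k-1}u_j\ge u_k^2/8-h^2$, as well as $\gamma^2\ge K\varepsilon^2$ and $h/\gamma\to0$. So the first two terms add up to at least $2\beta\ell_k$ for suitable $\beta$. The last term is $o(1)\ell_k$, by (4) and Lemma E.1 with $H_j=e^\top/\ell_j$. This proves the first inequality in (14).

For the second inequality, note that

$$e^\top\Pi_{w_j}(-p_j\hat w_j+\Gamma_je)=\Gamma_j|\Pi_{w_j}e|^2\ge0.$$

By (3) and $|w_j|\ge\beta\ell_j$, it follows that

$$e\cdot\hat w_k\ge e\cdot\hat w_{k_2}-\Big|\sum_{j=k_2}^{k-1}\frac{e^\top\Pi_{w_j}\xi_j}{\max\{|w_j|,\beta\ell_j\}}\Big|-\frac C{\beta^2}\sum_{j=k_2}^{k-1}\frac{|dw_j|^2}{\ell_j^2}\ge1-o(1).$$

The last step uses (13) and Lemma E.1. This completes the induction and proves the proposition. ∎

**Proof of Theorem 6.** We use only Assumption C.1. Write $\bar\theta(t^*)=\theta^*=(a^*,w^*)$. Let $\omega^*=e$ if $z<s^*$, and $\omega^*=\omega$ otherwise. In both cases, $w^*=|w^*|\omega^*$. Define

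$$M_0=\mathbb E\big[|\theta^*|^2\mathbb 1\{z<s^*\}\big]>0,\qquad M_1=\mathbb E\big[|\theta^*|^2\mathbb 1\{z>s^*\}\big],$$

$$M=\frac{\lambda M_0}2,\qquad f^{\rm rad}_t(x)=\bar f_t(x)-\frac\lambda2(t-t^*)_+^2\,\kappa M_1|x|.$$

Part (i) follows from Lemma D.1 and Proposition D.2 with $\mathbb Q=\mathbb P$, since $t\mapsto\bar f_t$ is Lipschitz. For part (ii), let $\mathbb Q$ be the law from Proposition C.2. Put $\tau=\lambda\delta^2/2$ and $V^*=(|w^*|,a^*\omega^*)$.

(1) *Velocity of one neuron.* For $k_2\le k\le k_3$, Proposition D.2 gives $\theta_k-\theta^*=o(1)$, with probability bounds uniform in $k$. This implies $V(\theta_k)-V^*=o(1)$. On $\{z>s^*\}$, we use (2) and $w^*\ne0$. On $\{z<s^*\}$, we use Proposition E.2.

We also have $I_kN|V(\theta_k)-V^*|\le CN^2$, and the law of $N$ is fixed. By uniform integrability,

$$\max_{k_2\le k\le k_3}\mathbb E_{\mathbb Q}\big[I_kN|V(\theta_k)-V^*|\big]\quad\text{is negligible.} \tag{15}$$

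(2) *Displacement of one neuron.* By Proposition C.2(d), on $\{I_{k_3}=1\}$,

$$\theta_{k_3}-\theta^*=v_{k_2}+\sum_{k=k_2}^{k_3-1}I_k\Big[hp_kV(\theta_k)+O\big(Nh(\Delta_k+\gamma)\big)\Big]+Y.$$

Here $Y$ is a sum of martingale differences with $\mathbb E_{\mathbb Q}[|Y|^2\mid\mathcal F_0]\le CN^2h$.

Multiply each term by $I_{k_3}N$ and take expected norms. The contributions of $v_{k_2}$, $Y$ and $\gamma$ vanish along the sequence $(m,h)$. For $v_{k_2}$, this uses Proposition D.2 and uniform integrability. By Cauchy–Schwarz and Proposition D.2, the terms with $\Delta_k$ contribute at most $C\delta(\varepsilon+\delta^2)$. Moreover, $h\sum_kp_k\to-\tau+O(\delta^3)$ by Lemma B.1. With (15), we find that

$$\delta^{-2}\,\mathbb E_{\mathbb Q}\big[I_{k_3}N\,|\theta_{k_3}-(\theta^*-\tau V^*)|\big]\quad\text{is negligible.}$$

(3) *Output of one neuron.* If $|w^*|\ge\tau a^*$, then

$$\varphi(\theta^*-\tau V^*)=(1+\tau^2)\varphi(\theta^*)-\tau|\theta^*|^2\sigma_{\omega^*}.$$

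Otherwise, the two sides differ by $O(\tau N^2)$. The probability of this second case tends to zero with $\delta$, because $a^*>0$ implies $w^*\ne0$. Hence

$$\delta^{-2}\,\mathbb E_{\mathbb Q}\big[I_{k_3}\big\|\varphi(\theta_{k_3})-\varphi(\theta^*)+\tau|\theta^*|^2\sigma_{\omega^*}\big\|\big]\quad\text{is negligible.} \tag{16}$$

(4) *Averaging.* By exchangeability, the quantity in (16) is the same for all neurons. Proposition C.2(a) and the law of large numbers give, in $\mathbb Q$-probability along $(m,h)$,

$$\frac1m\sum_i\varphi(\theta_i^*)\to\kappa B(s^*)|x|,\qquad\frac1m\sum_i|\theta_i^*|^2\sigma_{\omega_i^*}\to M_0\sigma_e+\kappa M_1|x|.$$

By Proposition D.2, $\mathbb E_{\mathbb Q}[I_{k_3}|b_{k_3}-\bar b(t^*+\delta)|]\le C(\varepsilon+\delta^3)$. Together with Lemma D.1, these estimates show that

$$\delta^{-2}\big\|f_{k_3}-f^{\rm rad}_{t^*+\delta}+M\delta^2\sigma_e\big\|=o(1).$$

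(5) *Returning to $\mathbb P$.* Given $\iota$, we can therefore fix $K$ and $\delta_0$ such that, for all $\delta\le\delta_0$, the lower limit of the $\mathbb Q$-probability of the event in (ii) is at least $1/2$. Proposition C.2(b) gives (ii) with $\pi_0=1/(4C_{K,n})$. By rotation invariance, the same constants work for every $e$. ∎

## Appendix F. Proof of the Characterization

**Proof of Theorem 8.** Assume (a), and let $P$ be regular. This is the cone setting, with $t^*=\infty$ and arbitrary $T$. Lemma D.1 and Proposition D.2 with $\mathbb Q=\mathbb P$ give (b). Statement (c) is a special case of (b).

Now suppose that (a) fails. By (Q1), $\mu(z<\infty)>0$. For Gaussian inputs and a constant target $y>0$, let $s^*(y)$ be the number from Lemma B.1.

The function $s^*$ is continuous. To see this, fix $y$ and $T=t^*(y)+1$, so that $p(T)<0$. Solutions of (7) depend continuously on the target. Hence $p(T)<0$ for all nearby targets, and for these, $s^*=s(T)$.

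The function $s^*$ is also unbounded. Otherwise, $0\le B(s(t))\le C$ uniformly in $y$. From $\dot{\bar b}\le y-\bar b$, we get $y-\bar b(t)\ge y\exp(-t)$. This gives $p\ge cy-C$ on $[0,1]$, with constants independent of $y$. Then $s^*(y)\ge s(1)\to\infty$ as $y\to\infty$, a contradiction.

The range of $s^*$ therefore contains a half-line. Since $z$ has at most countably many atoms, some target $y$ satisfies $\mu(z<s^*)>0=\mu(z=s^*)$. With $h=1/m$, Assumption C.1 holds in its first case, so conclusion (ii) of Theorem 6 applies. As in the proof of Corollary 7, applying it to $e$ and $-e$ contradicts (c). ∎
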